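# On the Curse of Dimensionality in Prediction of Autoregressions from the Barron Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step prediction of the autoregression $y_t=f(y_{t-1},\dots,y_{t-d})+e_t$ with Gaussian noise, when $f$ is an unknown function from the Barron class. With independent regressors this class is learned from $O(d\ln d)$ observations. We prove that, for an autoregression started from rest, the minimax prediction risk stays above a positive constant up to $N=\exp(d/\ln^C d)$ observations. This holds at every fixed signal-to-noise ratio and for any fixed order of smoothness.

The exponent is sharp up to the logarithmic factor: $e^{O(d)}$ observations suffice from any initial state, while $O(d\ln d)$ suffice for a stationary process. The proof constructs a function of bounded Barron norm under which the noisy process assembles an error-correcting counter and keeps exact time for almost exponentially many steps.

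## 1 Introduction

Suppose that we observe the initial state $Y_0$ and the first $N$ values of the process

$$y_t=f(Y_{t-1})+e_t,\qquad Y_t=(y_t,\dots,y_{t-d+1})^T. \tag{1}$$

Here $f:\mathbf R^d\to\mathbf R$ is unknown, and the $e_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $Y_0$. We wish to predict $y_{N+1}$. The mean square error of a predictor $\widehat y_{N+1}$ exceeds the unavoidable $\sigma^2$ by

$$E\big(\widehat y_{N+1}-f(Y_N)\big)^2. \tag{2}$$

We ask how large $N$ must be, as a function of $d$, before (2) can be made small.

### 1.1 Barron's class

**Definition 1** *For an integer $s\ge1$ and $f(x)=\int\exp(\mathrm i\omega^Tx)\widehat F(d\omega)$ put*

$$\|f\|_s=\int(1+|\omega|)^s\,|\widehat F|(d\omega),$$

*where $|\omega|$ is the Euclidean norm. The class $\mathcal B^d_s(L)$ consists of the real functions on $\mathbf R^d$ with $\|f\|_s\le L$.*

These classes, which go back to Barron [2], are the standard example of nonparametric classes without a curse of dimensionality. In regression with independent design and bounded second moments of the coordinates, any fixed accuracy is reached with $O(d\ln d)$ observations [3, 11].

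Juditsky and Delyon [10] set out to transfer this property to problem (1), (2). For a class which contains $\mathcal B_1^d(L)$, and for large $N$, they bounded the risk by a multiple of

$$L(L+\sigma)\,d\,(2\pi)^{d/4}\exp\Big(\frac{d(L+\sigma/2)^2}{4\sigma^2}\Big)\sqrt{\frac{\ln N}N}, \tag{3}$$

and showed that the rate in $N$ is optimal. But (3) is informative only when $N$ is exponential in $d$. The exponential factor comes from a mixing estimate, so (3) does not tell us whether the curse is present in the problem itself.

Later bounds for nonlinear autoregression, such as [5, 12, 14], also involve mixing or ergodicity constants. On the other hand, Han, Jana and Wu [7], and Han, Jiang and Wu [8], showed that stationary Markov and hidden Markov processes can be predicted with no mixing assumption. Slow mixing alone is therefore no obstacle, and one might expect the exponential factor in (3) to be an artifact.

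We show that the curse is real, even for $Y_0=0$. The prediction error *averaged over time* is small after polynomially many steps (Theorem 3). A lower bound thus requires a process which does something new at one prescribed, almost exponentially late moment. (For finite chains such first visits are the "surprises" of [17].) The process must count its steps exactly, although the noise may be much larger than $f$ and although $f$ is close in mean square to a sum of boundedly many sinusoids.

Autoregressive simulation of circuits is known for noiseless models with a prepared input and no norm constraint [9, 15]. Reliable storage and self-organization are known for arrays of noisy components [4, 6, 21], and we borrow ideas from that work. Here, however, a single time-invariant function, of norm bounded independently of $d$, has to perform the start-up, the synchronization, the counting and the error correction.

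Section 2 describes a discrete counter which tolerates errors. Section 3 contains the lower bound and a complementary upper bound. Proofs are in Section 4.

## 2 A fault-tolerant counter

The only addressing available to an autoregression is a delay. We therefore consider programs which apply the same operation to all positions of a cyclic word.

Let $n$ and $S\ge 9$ be powers of 3. A *word* is a function $\mathbf Z_n\to\{0,1\}$. *Round* $\ell$ consists of the indices $\ell S\le\nu<(\ell+1)S$. The first $S/9$ indices of each round are called *loading*.

**Definition 2** *A program of length $S$ and fan-in $J$ consists of functions $g_\nu:\{0,1\}^J\to\{0,1\}$ with $g_\nu(0)=0$, delays $1\le\alpha_{\nu,j}\le S$ and shifts $0\le\varsigma_{\nu,j}<n$, all $S$-periodic in $\nu$. It generates words $X_\nu$ as follows. The word $X_0$ is the indicator of $\{0\}$. We set $X_\nu=0$ for $\nu<0$ and for the loading indices of the rounds $\ell\ge1$. For all other $\nu$,*

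$$X_\nu(r)=g_\nu\big(X_{\nu-\alpha_{\nu,1}}(r-\varsigma_{\nu,1}),\dots,X_{\nu-\alpha_{\nu,J}}(r-\varsigma_{\nu,J})\big). \tag{4}$$

*For a specified $D<S$, the output $x^{(\ell)}$ is the tuple of the last $D$ words of round $\ell$.*

A corrupted symbol of an analog signal need not be 0 or 1, and may be read differently by different instructions. The error model must allow for this.

**Definition 3** *Let sets $E_\nu\subset\mathbf Z_n$ be given, and call the symbol $X_\nu(r)$ reliable if $r\notin E_\nu$. A position $r\in E_\nu$ is a fault if the reliable arguments in (4), at their true values, already determine the value of $g_\nu$. The family $(E_\nu)$ is admissible if $E_\nu=\emptyset$ for $\nu<S$ and for loading $\nu$, and every other $E_\nu$ contains at most $n/S^2$ faults.*

**Theorem 1** *There are absolute constants $J$, $C_0$ and $\delta>0$ with the following property. For all large $n$ and all $S\ge\ln^{C_0}n$, there is a program of length $S$ and fan-in $J$ such that:*

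*(a) any two of the outputs $x^{(\ell)}$, $-1\le\ell\le2^{n/2}$, differ in at least $\delta Dn$ symbols;*

*(b) for every admissible family, every output word of every round has at most $2n/S$ unreliable symbols.*

## 3 Main result

For an initial distribution $\mu$, let

$$\mathcal R_{N,d}(\mu)=\inf_{\widehat y_{N+1}}\ \sup_{f\in\mathcal B_s^d(L)}E\big(\widehat y_{N+1}-f(Y_N)\big)^2,\qquad Y_0\sim\mu .$$

**Theorem 2** *For every $s\ge1$ there are $C_s,\kappa_s>0$ with the following property. For all $L,\sigma>0$ there are $c>0$ and $d_0$, depending only on $L,\sigma,s$, such that whenever $d\ge d_0$ and*

$$d\le N\le\exp\big(d/\ln^{C_s}d\big), \tag{5}$$

*we have:*

*(a) $\mathcal R_{N,d}(\mu)\ge c$ if $Y_0=0$, and more generally if $\mu=\mathcal N(0,\sigma_0^2I)$ with $0\le\sigma_0\le\sigma$;*

*(b) $\mathcal R_{N,d}(\mu)\ge\kappa_sL^2$ if $Y_0=(y^*,0,\dots,0)$, where $y^*$ is a finite vector with entries in $[-L,L]$ which does not depend on $d$ or $N$.*

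The hard functions are sums of four terms.

1. A constant. A weighted sum of past observations then measures elapsed time approximately.
2. A clock. It creates $O(\ln d)$ sinusoids, one after another, and locks their phases to each other so that no drift accumulates.
3. The program of Theorem 1, run at very small amplitude and scheduled by the clock. Its polylogarithmic length keeps the norm small.
4. An alarm, of size proportional to $L$ and of unknown sign. It vanishes until the clock and the counter together show time $N+1$.

**Comments:**

1. Fix $L,\sigma$ and $\alpha>0$. If $\mathcal R_{N,d}(\delta_0)\le\Gamma(d)N^{-\alpha}$ for all $N\ge N_0(d)$, then $\max(\Gamma(d),N_0(d))\ge\exp(d^{1-o(1)})$. The exponential factor in (3) can thus be removed only by moving it into the threshold on $N$.
2. The constant $c$ in (a) is very small, because the first stage of the clock is supplied by a chance fluctuation of the noise. It does not depend on $d$ or $N$. In (b) this stage is written into the initial state.

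### 3.1 Upper bound

The next procedure combines known ingredients: the frequency grid of [10, 11], exponentiated gradient descent [13], and the averaging over suffixes of [7].

**Algorithm 3.1** Let $N\ge2$, $K=\lfloor N/2\rfloor$ and $B=\sqrt{d(L^2+\sigma^2)}$.

1. Let $\phi_1,\dots,\phi_{\mathcal M}$ be the zero function and the functions $L\cos(\omega^Tx+\varphi)$. Here $\omega$ runs over a minimal $(NB)^{-1}$-net of $\{|\omega|\le N\}$, and $\varphi$ over a minimal $N^{-1}$-net of $[0,2\pi]$.
2. A *run* starts with uniform weights $\lambda_j$. At each step it predicts $\widetilde y_t=\sum_j\lambda_j\phi_j(Y_{t-1})$, multiplies $\lambda_j$ by $\exp\{\gamma(y_t-\widetilde y_t)\phi_j(Y_{t-1})\}$, and renormalizes. The gain is given by $\gamma^2=2\ln\mathcal M/(KL^2(4L^2+\sigma^2))$.
3. For $j=0,\dots,K-1$, make a run on the last $j$ observations and let it predict $y_{N+1}$. Output the average $\widehat y_{N+1}$ of these $K$ predictions.

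**Theorem 3** *Let $f\in\mathcal B_1^d(L)$, $\varpi=P(|e_1|>L)$, and*

$$\epsilon_N=\kappa L(L+\sigma)\sqrt{d\ln(N(2+B))/N},$$

*where $\kappa$ is a suitable absolute constant.*

*(a) If $Y_0=0$, a run started at $t=1$ satisfies $K^{-1}\sum_{t\le K}E(\widetilde y_t-f(Y_{t-1}))^2\le\epsilon_N$.*

*(b) If the process is stationary, the risk (2) of Algorithm 3.1 is at most $\epsilon_N$.*

*(c) For any initial distribution, this risk is at most $\epsilon_N+4L^2\exp(-\varpi^d\lfloor N/(2d)\rfloor)$.*

**Comment.** Fix $L,\sigma,s$ and $0<\epsilon<c$. Let $N_\epsilon(d)$ be the least sample size from which on the minimax risk is at most $\epsilon$. Then $N_\epsilon(d)=O(d\ln d)$ for the stationary process, whereas for the process started from rest

$$d/\ln^{C_s}d\ \le\ \ln N_\epsilon(d)\ \le\ O(d).$$

We do not know whether the logarithmic factor on the left can be removed.

## 4 Proofs

We write $\xi(u)=\exp(2\pi\mathrm iu)$.

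### 4.1 Proof of Theorem 1

We use a cyclically invariant expander code. The decoding arguments follow Sipser and Spielman [20] and Zémor [22], adapted to Definition 3. Expander codes with cyclic symmetry also appear in [18]. Put $D=\lceil\ln^3n\rceil$ and $J=101$.

**Step 1. The inner code.** Join each of $D$ bits to $J$ distinct checks, chosen at random among $\lfloor D/4\rfloor$. The probability that some $u$ bits have fewer than $0.95Ju$ neighbours is at most $(eD/u)^u2^{Ju}(5Ju/D)^{5u}$. Summing over $u$, we find an absolute $\eta>0$ and a graph in which every set $U$ of at most $2\eta D$ bits has at least $0.95J|U|$ neighbours. For such $U$, at most $0.1J|U|$ of its edges end in checks having two or more neighbours in $U$.

Let $\mathcal C_0\subset\mathbf F_2^D$ be the code defined by these parity checks. By the last remark, its nonzero elements have weight greater than $2\eta D$.

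A *sweep* replaces each bit by the majority, over its $J$ checks, of the sum of the other bits of the check. It takes $O(D^2)$ instructions and fixes every codeword. Suppose it is applied without faults to a codeword whose set $E$ of unreliable bits satisfies $0<|E|\le\eta D$. A bit can be unreliable afterwards only if more than $J/2$ of its checks contain another bit of $E$.

There are at most $|E|/2$ such bits. Otherwise, add $\lfloor|E|/2\rfloor+1$ of them to $E$ to obtain a set $U$ with $|U|\le2|E|$. More than $J|E|/4>0.1J|U|$ edges of $U$ would then end in checks with two or more neighbours in $U$, a contradiction. Hence $\lceil\log_2D\rceil$ sweeps make all bits reliable. We call this sequence of sweeps *inner decoding*.

**Step 2. The outer code.** By Hoeffding's inequality (cf. [1]) there are $\varsigma_1,\dots,\varsigma_D\in\mathbf Z_n$ such that

$$\Big|D^{-1}\sum_j\xi(\varsigma_jr/n)\Big|\le\lambda=O(1/\ln n)\qquad\text{for all } r\ne0 .$$

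By Parseval's identity, for $W,W'\subset\mathbf Z_n$ the number of pairs $(j,r)$ with $r\in W'$ and $r-\varsigma_j\in W$ is at most $D(|W||W'|/n+\lambda\sqrt{|W||W'|})$. It follows that if $|W|\le\eta n/2$, then

$$\#\{r:\ r-\varsigma_j\in W\text{ for more than }\eta D\text{ indices }j\}\le(2\lambda/\eta)^2|W|. \tag{6}$$

The same holds with $+\varsigma_j$ in place of $-\varsigma_j$.

Let $\mathcal C$ consist of the tuples of words $x=(x_1,\dots,x_D)$ such that, for every $r$, both $(x_j(r))_j$ and $(x_j(r-\varsigma_j))_j$ lie in $\mathcal C_0$. For a nonzero $x\in\mathcal C$, let $W$ be the set of $r$ with $(x_j(r))_j\neq0$. If $|W|\le\eta n/2$, two applications of (6) give $|W|\le(2\lambda/\eta)^4|W|<|W|$, which is impossible. So $x$ has weight at least $\delta Dn$, where $\delta=\eta^2$.

**Step 3. The program.** Identify a word $X$ with $\sum_rX(r)\zeta^r\in\mathbf F_2[\zeta]/(\zeta^n-1)$. Shifts become multiplications by monomials, and $X_0=1$. The code $\mathcal C$ is the kernel of a matrix $\mathbf H$ with $D$ columns and at most $D/2$ rows, whose entries are monomials or zero.

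Write $\zeta^n-1=(\zeta^{n/3}-1)\Phi$. Since 2 is a primitive root modulo every power of 3, the cyclotomic polynomial $\Phi$ is irreducible. So $\mathbf K=\mathbf F_2[\zeta]/\Phi$ is a field with $2^{2n/3}$ elements. We use two published results.

* (Shoup [19].) If $\Phi\in\mathbf F_2[\zeta]$ is irreducible of degree $n'\ge2$, then some polynomial of degree $O(\ln n')$ generates the multiplicative group of $\mathbf F_2[\zeta]/\Phi$. The implied constant is absolute.
* (Mahajan and Vinay [16].) Over any commutative ring, a determinant of order $u$ is the sum, over the source-to-sink paths of an acyclic graph with $O(u^3)$ vertices, of the products of the edge labels. Each label is a matrix entry or $\pm1$.

Let $\psi$ be a generator of $\mathbf K^*$ of degree $O(\ln n)$.

Take a largest square submatrix of $\mathbf H$ which is nonsingular over $\mathbf K$, and append one more column. The maximal minors of this array, padded with zeros, form a vector $x'$ with $x'\ne0$ and $\mathbf Hx'=0$ over $\mathbf K$. Hence $x^\circ=(\zeta^{n/3}-1)x'$ belongs to $\mathcal C$ and is nonzero over $\mathbf K$. By the second result, $x^\circ$ is obtained from $X_0$ by $D^{O(1)}$ shifts and additions. These are the loading instructions.

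The other instructions of round $\ell$ do the following.

1. Compute $x=\psi\,x^{(\ell-1)}+(\text{result of the loading instructions})$. The shifted summands are added one at a time, and the partial sums are not shifted.
2. Shift $x_j$ by $\varsigma_j$, and apply inner decoding at every position.
3. Shift back, apply inner decoding at every position, and copy the result to the last $D$ words.

Unused instructions write zero. Since $D^{O(1)}$ instructions are needed in all, the program fits if $C_0$ is large enough.

The loading instructions give $x^\circ$ in round 0 and zero afterwards. Thus $x^{(-1)}=0$ and $x^{(\ell)}=\psi^\ell x^\circ$ for $\ell\ge0$. These are distinct elements of $\mathcal C$ for $\ell<2^{2n/3}-1$, which proves (a).

**Step 4. Errors.** Let $W_\ell$ be the union of the sets $E_\nu$ over the output words of round $\ell$. We have $W_0=\emptyset$. Suppose that $|W_{\ell-1}|\le2n/S$.

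Round $\ell$ contains at most $n/S$ faults. Within each of the three operations, a fault affects only its own position. After operation 1 the unreliable symbols therefore occupy $O(n\ln n/S)\le\eta n/2$ positions. By (6) and Step 1, after operation 2 they occupy at most

$$O(\lambda^2n\ln n/S)+n/S\le2n/S$$

positions. In the same way $|W_\ell|\le O(\lambda^2n/S)+n/S\le2n/S$. This proves (b). ∎

### 4.2 Proof of Theorem 2

Steps 1–4 define the hard functions. Steps 5–8 follow the trajectory, and Step 9 is a two-point argument.

**Step 1. Parameters and norms.** Fix an integer $q\ge\max(5,C_0+2)$, and put

$$p=q(s+6)+6s+33,\qquad A_i=i^{-p},\qquad a_i=i^{-p-q},\qquad c_0=L/2.$$

We first choose a large integer $i_0=i_0(L,\sigma,s)$ and set $t_0=32\cdot3^{i_0}$. Then we take $d$ large. The constants in $O(\cdot)$, and the positive constants $c'$, may depend on $L,\sigma,s$ but not on $i_0,d,N$. The symbol $o(1)$ refers to $d\to\infty$.

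Let $T=3^k$ be the largest power of 3 with $80T\le d$, and put $a=a_k$. Let $S$ and $m$ be the least powers of 3 with $S\ge(2k)^{C_0}$ and $m\ge k^3/a^2$. Set

$$M=T/(27S),\qquad n=M/m=3^{k'} .$$

Then $\ln^{C_0}n\le S\le k^{q-1}$, and $d/n$ is bounded by a power of $\ln d$ which depends only on $s$. We take the program of Theorem 1 for these $n$ and $S$.

We use three elementary facts about $\|\cdot\|_s$, also for complex functions.

* $\|gh\|_s\le\|g\|_s\|h\|_s$, $\ \|\mathrm{Re}\,g\|_s\le\|g\|_s$ and $\|1\|_s=1$.
* $\|h\circ\Lambda\|_s\le\|h\|_s$ if $\Lambda$ is affine and its linear part has operator norm at most 1.
* Let $h$ be a function of at most four real variables, supported in a fixed ball. If its derivatives of orders $0,\dots,s+5$ are bounded by $B'$, then $\|h\|_s=O(B')$.

Fix smooth functions $\chi,\chi_0,\beta,\rho:\mathbf R\to[0,1]$ as follows.

* $\chi=1$ on $[2/3,4/3]$, and $\chi=0$ outside $(1/3,5/3)$.
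* $\chi_0(u)=\chi(1+3u)$. It equals 1 for $|u|\le1/9$ and 0 for $|u|\ge2/9$.
* $\beta=0$ outside $(-1,1)$, and $\sum_{h\in\mathbf Z}\beta(u-h)=1$.
* $\rho(u)=\sum_{h\ge31}\beta(u-h)$ for $u\ge0$, and $1-\rho$ has compact support. Thus $\rho=0$ on $[0,30]$ and $\rho=1$ on $[31,\infty)$.

**Step 2. Phase locking.** For $j\ge1$ let

$$z_j(t)=(-1)^t\xi(t/3^j),\qquad K_i(t)=A_i\sum_{j=1}^i\mathrm{Re}\,z_j(t).$$

If $3^i$ does not divide $t$, then $\cos(2\pi t/3^j)=-1/2$ for some $j\le i$. Therefore

$$\sum_{j\le i}\mathrm{Re}\,z_j(t)=(-1)^ti\ \text{ if }3^i\mid t,\qquad\Big|\sum_{j\le i}\mathrm{Re}\,z_j(t)\Big|\le i-\tfrac12\ \text{ otherwise.} \tag{7}$$

For $i\ge i_0$, $j\le i$ and a delay $\Delta\ge0$, define the linear forms

$$Z_j^{i,\Delta}(x)=\frac1{3^iA_i}\sum_{l=\Delta+1}^{\Delta+2\cdot3^i}z_j(l)\,x_l .$$

Their norms are $O(3^{-i/2}i^p)$. The functions $1,z_j,\bar z_j$, $j\le i$, are distinct characters of $\mathbf Z_{2\cdot3^i}$. Hence $Z_j^{i,\Delta}(x)=z_j(t)$ if $x_l=c_0+K_i(t-l)$ over the range of summation. Changing each $x_l$ by at most $2a_i$ changes $Z_j^{i,\Delta}$ by at most $4i^{-q}$.

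Let $b=3^{j_0}\in[i^2,3i^2)$. Then $z_j^{2b}=z_{j-j_0}^2$ for $j>j_0$, and $z_j^{2b}=1$ for $j\le j_0$. For integer $u$ and complex $z$ put $\pi_u(z)=\chi(|z|)(z/|z|)^u$. Omitting the superscripts $i,\Delta$, define

$$\widehat z_j=\pi_1(Z_j)\Big(1+\frac{\pi_2(Z_{j-j_0})\,\pi_{-2b}(Z_j)-1}{2b}\Big),$$

where $\pi_2(Z_{j-j_0})$ is replaced by 1 if $j\le j_0$. By Step 1, $\|\widehat z_j\|_s=O(i^{2s+10})$. These functions contract errors:

$$\max_{j\le i}|Z_j-z_j(t)|\le\epsilon\le i^{-4}\quad\Longrightarrow\quad\max_{j\le i}|\widehat z_j-z_j(t)|=O(\epsilon\, i^{-2}). \tag{8}$$

Indeed, $\pi_1(Z_j)=z_j(t)e^{\mathrm i\vartheta}$ with $|\vartheta|\le2\epsilon$, and the product in the numerator is $e^{-2\mathrm ib\vartheta}+O(\epsilon)$. So the bracket equals $1-\mathrm i\vartheta+O(b\epsilon^2+\epsilon/b)$, and the terms linear in $\vartheta$ cancel.

**Step 3. The clock.** Let

$$w_l=\begin{cases}l^{1/3}-(l-1)^{1/3},&1\le l\le40T,\\ T^{-1/2},&40T<l\le80T,\end{cases}\qquad\tau(x)=\frac1{c_0}\sum_{l\le80T}w_lx_l,\qquad\theta_i=\frac{\tau^3}{3^i}.$$

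We have $\sum w_l^2=O(1)$, so the form $3^{-i/3}\tau$ has norm at most 1 for $i\ge i_0$. For a fixed smooth compactly supported $h$, the norm $\|h(\theta_i)\|_s$ is therefore bounded in terms of $h$ and $s$ only. The same is true of $\|\rho(\theta_k)\|_s$.

The signal which we want to produce is

$$U(t)=\sum_{i=i_0}^k\sum_{h=12}^{30}\beta(t/3^i-h)K_i(t)+\rho(t/T)K_k(t).$$

The $i$-th term of the first sum is supported in $(11\cdot3^i,31\cdot3^i)$, and these intervals are disjoint. We have $U=K_i$ on $[12\cdot3^i,30\cdot3^i]$ and $U=K_k$ on $[12T,\infty)$.

Each burst will be computed from the preceding one, using $z_i(t)=z_1(t)^3\xi(t/3^i)$. Define

$$F=\sum_{i=i_0+1}^k\sum_{h=12}^{30}\beta(\theta_i-h)A_i\,\mathrm{Re}\Big[\sum_{j<i}\widehat z_j+\widehat z_1^{\,3}\,\xi(\theta_i)\Big]+\rho(\theta_k)A_k\sum_{j\le k}\mathrm{Re}\,\widehat z_j^{\,k,0}. \tag{9}$$

Inside the square brackets the superscripts of $\widehat z_j$ are $i-1$ and $\Delta=(h-7)3^i$. For $i_0$ large,

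$$\|F\|_s=O\Big(\sum_{i>i_0}i^{6s+30-p}\Big)\le L/8 .$$

**Step 4. The program and the alarm.** From now on $Z_j$ without superscripts means $Z_j^{k,0}$. Put $u(t)=(t-35T)/M$. The *core* of index $\nu$ is the set of times with

$$27\nu+2\le u(t)\le27\nu+24 .$$

The cores of round $\ell$ lie in $[(35+\ell)T,(36+\ell)T)$. During the core of $\nu$ we want to add $aX_\nu(t\bmod n)$ to the signal.

Since $z_1(t)^3z_k(t)=\xi(t/T)$, the current instruction is selected by the functions

$$B_h=\chi(|Z_1|)\chi(|Z_k|)\sum_{h'\equiv h\ (\mathrm{mod}\ 27S)}\beta\Big(\frac{27S}{2\pi}\arg(Z_1^3Z_k)-h'\Big),\qquad0\le h<27S .$$

They satisfy $B_h\ge0$, $\sum_hB_h\le1$ and $\|B_h\|_s=O(S^{s+5})$. Symbols are read by the affine forms

$$\Lambda_\Delta(x)=\frac1{am}\sum_{l=0}^{m-1}(x_{\Delta+ln}-c_0),$$

whose linear parts have norm at most $k^{-3/2}$.

Let $\nu=\lfloor h/27\rfloor$. If $\nu\ge1$, let $G_h$ be the multilinear extension of $g_\nu$ to $[0,1]^J$, evaluated at the arguments

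$$\chi(\Lambda_{\Delta_j}),\qquad\Delta_j=\big(h-27(\nu-\alpha_{\nu,j})-10\big)M+\varsigma_{\nu,j},\qquad j=1,\dots,J.$$

All lags used here lie between 1 and $2T$. If $\nu=0$, put

$$G_h=\sum_\pm\chi_0\Big(\sum_{j\le k'}\mathrm{Re}\,Z_j\pm k'\Big).$$

Let $\rho_h(u)=\chi(u-34)$ if $\nu$ is a loading index, and $\rho_h=\rho$ otherwise. Define

$$V=\sum_{h=0}^{27S-1}\rho_h(\theta_k)B_hG_h,\qquad f_0=c_0+F+aV .$$

Then $0\le V\le1$ everywhere, and $\|aV\|_s=O(aS^{s+6})=o(1)$. Hence $\|f_0\|_s\le3L/4$.

Put $t^*=N+1$. The last round completed by time $t^*$ is $\ell^*=\lfloor t^*/T\rfloor-36$. By (5), $0<\ell^*\le2^{n/2}$ if $C_s$ is large. Write $x^*=x^{(\ell^*)}$.

For $j\le D$ and $r\in\mathbf Z_n$, choose $\Delta(j,r)$ so that the times $t^*-\Delta(j,r)-ln$, $0\le l<m$, are congruent to $r$ modulo $n$ and lie in the core of the $j$-th output word of round $\ell^*$. The corresponding sets of lags are disjoint and lie between 1 and $2T$. Define

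$$H=\frac1{Dn}\sum_{j,r}\Big[x_j^*(r)+\big(1-2x_j^*(r)\big)\Lambda_{\Delta(j,r)}\Big],$$

$$\Psi=\rho(\theta_k)\;\chi_0\Big(\sum_{j\le k}\mathrm{Re}\big(\overline{z_j(t^*)}Z_j\big)-k\Big)\;\chi_0(H/\delta).$$

By Steps 1 and 3, $\|\Psi\|_s\le1/(4\kappa')$ for some $\kappa'>0$ depending only on $s$. The two hard functions are

$$f_\pm=f_0\pm\kappa'L\Psi\in\mathcal B_s^d(L).$$

**Step 5. A good event.** Consider the auxiliary process $y_t=v_t+e_t$, where

$$v_t=0\ \ (t\le0),\qquad v_t=c_0+U(t)\ \ (1\le t\le t_0),\qquad v_t=f_0(Y_{t-1})\ \ (t>t_0). \tag{10}$$

Here the $e_t$, $t>-d$, are independent centered Gaussian variables with variances at most $\sigma^2$. Let $\mathbf e_t=(e_{t-1},\dots,e_{t-d})^T$ be the noise part of $Y_{t-1}$. Call a time $t$ *noisy* if

$$\Big|\frac1{am}\sum_{l=0}^{m-1}e_{t-ln}\Big|>k^{-1/2}.$$

Let $\mathcal E$ be the event that the following four conditions hold.

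* **(E1)** $|\tau(\mathbf e_t)|\le t^{1/6}$ for $t_0<t\le80T$, and $|\tau(\mathbf e_t)|\le\sqrt T$ for $80T<t\le t^*$.
* **(E2)** $|Z_j^{i,0}(\mathbf e_t)|\le i^{-q}$ for all $j\le i$. This is required for $1\le t\le30\cdot3^i$ when $i_0\le i<k$, and for $1\le t\le t^*$ when $i=k$.
* **(E3)** No time in $[1,37T]$ is noisy. The noisy times in any subinterval of $[1,N]$ of length $3T$ occupy at most $n/(JS^2)$ residue classes modulo $n$.
* **(E4)** The linear part of $H$ has modulus at most $k^{-1/2}$ at $\mathbf e_t$, for $1\le t\le t^*$.

By the Gaussian tail bound, (E1), (E2) and (E4) fail with total probability

$$O\Big(\sum_{t>t_0}e^{-c't^{1/3}}+\sum_{i\ge i_0}i3^ie^{-c'3^ia_i^2}+N\big(e^{-c'T}+ke^{-c'Ta^2}+e^{-c'n}\big)\Big).$$

A given time is noisy with probability at most $2\exp(-k^2/2\sigma^2)$. Since $T=3^k$, the first part of (E3) fails with probability $o(1)$. In an interval of length $3T$, each residue class contains a noisy time with probability at most $e^{-c'k^2}$, and different classes are independent. So the second part fails with probability at most

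$$N\big(eJS^2e^{-c'k^2}\big)^{n/(JS^2)}\le Ne^{-n/(JS^2)} .$$

The two series are small for large $i_0$. The terms containing $N$ are $o(1)$ under (5) if $C_s$ is large. Thus $P(\mathcal E)\ge1/2$. In Steps 6–8 we assume that $\mathcal E$ occurs.

**Step 6. The clock keeps time.** Define $i(t)$ by $32\cdot3^{i(t)-1}<t\le32\cdot3^{i(t)}$ for $t_0<t\le32T$. Put $i(t)=i_0$ for earlier times and $i(t)=k$ for later times. Write $V_t=V(Y_{t-1})$. We prove by induction that, for $t_0<t\le t^*$ and $i=i(t)$,

$$|F(Y_{t-1})-U(t)|\le a_i/\sqrt i,\qquad\text{and}\quad V_t=0\ \text{ if }t\le29T. \tag{11}$$

Assume (11) before time $t$. Then for $1\le t'<t$,

$$|v_{t'}-c_0-U(t')|\le2a_{i(t')},\qquad|v_{t'}-c_0|\le3\,i(t')^{1-p}\le c_0/100 . \tag{12}$$

We first evaluate $\tau$. If $t\le40T$, then

$$\tau(Y_{t-1})=(t-1)^{1/3}+c_0^{-1}\sum_{l<t}w_l(v_{t-l}-c_0)+\tau(\mathbf e_t).$$

The terms with $t-l>\sqrt t$ have $i(t-l)\ge i/3$ and contribute $O(t^{1/3}i^{1-p})$. There are at most $\sqrt t$ other terms, each of size $O(t^{-2/3})$.

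If $t>40T$, then $\tau(Y_{t-1})\ge0.99\sum_{l<t,\ l\le 80T}w_l-|\tau(\mathbf e_t)|$. The sum is at least $(40T)^{1/3}$, and at least $40\sqrt T$ when $t>80T$. Together with (E1) this gives

$$\tau(Y_{t-1})^3=t\big(1+O(i^{1-p})\big)\ \text{ if }t\le40T,\qquad\theta_k(Y_{t-1})\ge38\ \text{ if }t>40T. \tag{13}$$

In particular, for $t\le29T$ we have $0\le\theta_k\le30$. So $\rho(\theta_k)$ and all $\rho_h(\theta_k)$ vanish, and $V_t=0$.

By (13), a term of the double sum in (9) can be nonzero only if its first index is $i=i(t)$ and $|t/3^i-h|\le2$. The forms $Z_j^{i-1,\Delta}$ of this term read observations made in $[13\cdot3^{i-1},27\cdot3^{i-1}]$, where $U=K_{i-1}$. Their noise parts have modulus $|Z_j^{i-1,0}(\mathbf e_{t-\Delta})|$. By Step 2, (12) and (E2), these forms are within $5(i-1)^{-q}$ of $z_j(t)$. The same argument gives

$$\max_{j\le k}|Z_j(Y_{t-1})-z_j(t)|\le5k^{-q}\qquad\text{if }t>29T. \tag{14}$$

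By (8), every $\widehat z_j$ in a nonzero term of (9) equals $z_j(t)+O(i^{-q-2})$. Replacing these functions by $z_j(t)$ changes $F$ by $O(A_ii^{-q-1})$.

Next replace each $\theta_{i'}$ by $t/3^{i'}$. By (13), this changes $F$ by $O(A_ii^{2-p})$ if $t\le40T$, and not at all if $t>40T$. The result is $U(t)$. The total error is $O(a_i/i)$, which is at most $a_i/\sqrt i$ when $i_0$ is large.

This proves (11). Hence (13) and (14) also hold up to time $t^*$.

**Step 7. The program is executed.** Let $29T<t\le t^*$. The number $z_j(n)=-\xi(n/3^j)$ is at distance at least 1 from 1. Therefore $|\sum_{l<m}z_j(t'-ln)|\le2$ for all $t'$, and the signal $K_k$ contributes at most $2kA_k/(am)\le k^{-1/2}$ to $\Lambda_\Delta$. Using (11), we obtain for each of the forms of Step 4

$$\Lambda_\Delta(Y_{t-1})=\frac1m\sum_{l<m}V_{t-\Delta-ln}+\frac1{am}\sum_{l<m}e_{t-\Delta-ln}+O(k^{-1/2}). \tag{15}$$

Let $E_\nu$ be the set of $r$ such that $V_t\ne X_\nu(r)$ for some $t\equiv r\pmod n$ in the core of $\nu$ with $t_0<t\le t^*$. We claim that $(E_\nu)$ is admissible. By (11), times $t\le29T$ contribute nothing to these sets.

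Let $t>29T$ lie in the core of $\nu$, and let $r=t\bmod n$. By (14) and $S\le k^{q-1}$,

$$\frac{27S}{2\pi}\arg(Z_1^3Z_k)=u(t)+O(1/k)\pmod{27S}.$$

So $\sum_hB_h=1$. Moreover, $B_h\ne0$ only if $h\equiv h'$ for an integer $h'$ with $|u(t)-h'|\le2$. This forces $\lfloor h'/27\rfloor=\nu$, so only instruction $\nu$ is active.

If $\nu\not\equiv0\pmod S$, the $j$-th argument of $G_h$ reads times $t'$ with

$$t'\equiv r-\varsigma_{\nu,j}\pmod n,\qquad7\le u(t')-27(\nu-\alpha_{\nu,j})\le12 .$$

These times lie in the core of $\nu-\alpha_{\nu,j}$. If the $j$-th argument in (4) is reliable and $t-\Delta_j$ is not noisy, then by (15) the value $\chi(\Lambda_{\Delta_j})$ equals this argument *exactly*.

A multilinear extension is constant on any face of the cube on whose vertices $g_\nu$ is constant. Hence, if the reliable arguments determine $g_\nu$ and no time $t-\Delta_j$ is noisy, $G_h$ equals the right-hand side of (4).

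By (13), the factor $\rho_h(\theta_k)$ equals 1 in the loading cores of round 0, and 0 in all other loading cores. It equals 1 in the non-loading cores of the rounds $\ell\ge0$. There are now three cases.

* For $\nu<0$ no noisy time occurs. Since $g_\nu(0)=0$, induction on $\nu$ gives $E_\nu=\emptyset$.
* In round 0, (7) and (14) give $E_0=\emptyset$. There are still no noisy times, so $E_\nu=\emptyset$ throughout the round.
* In later rounds, $E_\nu=\emptyset$ for loading $\nu$. For the other $\nu$, a position $r$ can be a fault only if some class $r-\varsigma_{\nu,j}$ contains a noisy time in the core or in the $2T$ steps before it. By (E3) there are at most $n/S^2$ such positions.

This proves the claim, so Theorem 1(b) applies.

**Step 8. The alarm.** We show that

$$\Psi(Y_{t-1})=0\ \text{ for }t_0<t\le N,\qquad\Psi(Y_N)=1. \tag{16}$$

The first factor of $\Psi$ vanishes for $t\le29T$ and equals 1 for $t=t^*$. For $t>29T$, by (7) and (14), the second factor is the indicator of $t\equiv t^*\pmod{2T}$.

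At such a time, $H$ reads the output words of round $\ell=\ell^*-(t^*-t)/T$. It reads them at the intended residues, because $n$ divides $T$. By (15), (E4) and Theorem 1(b),

$$H(Y_{t-1})=\frac1{Dn}\sum_{j,r}\big|x_j^{(\ell)}(r)-x_j^*(r)\big|+O\big(S^{-1}+k^{-1/2}\big).$$

This is $o(1)$ for $t=t^*$. For $t<t^*$ it is at least $\delta-o(1)$, by Theorem 1(a) and because $x^{(\ell)}=0$ for all $\ell<0$. So the third factor of $\Psi$ equals 1 in the first case and 0 in the second. This proves (16).

**Step 9. Conclusion.** For (a), give $e_t$ variance $\sigma_0^2$ for $t\le0$ and $\sigma^2$ for $t\ge1$. Let $Q$ be the law of $(Y_0,y_1,\dots,y_N)$ under (10). Let $Q_\pm$ be the laws obtained by replacing $f_0$ with $f_\pm$ in (10).

Let $\mathcal G$ be the set of trajectories satisfying (16). We have shown that $Q(\mathcal G)\ge1/2$. The three laws coincide on $\mathcal G$, since their transition densities agree there. On $\mathcal G$ we also have $f_+(Y_N)-f_-(Y_N)=2\kappa'L$. Consequently, for any predictor there is a choice of sign such that

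$$Q_\pm(\mathcal A)\ge1/4,\qquad\text{where }\mathcal A=\{|\widehat y_{N+1}-f_\pm(Y_N)|\ge\kappa'L\}. \tag{17}$$

Let $P_\pm$ be the law of the process (1) with $f=f_\pm$. It differs from $Q_\pm$ only in the first $t_0$ conditional means, by at most $2L$ each. Hence

$$E_{P_\pm}(dQ_\pm/dP_\pm)^2\le\exp(4t_0L^2/\sigma^2).$$

By the Cauchy–Schwarz inequality, $P_\pm(\mathcal A)\ge\frac1{16}\exp(-4t_0L^2/\sigma^2)$. Since $t_0$ depends only on $L,\sigma,s$, this proves (a).

For (b), take $e_t=0$ for $t\le t_0$. Then $Y_{t_0}=(y^*,0,\dots,0)$, with

$$y^*=\big(c_0+U(t_0),\dots,c_0+U(1)\big).$$

After time $t_0$, the law $Q_\pm$ is exactly that of (1) started from this state. We carry out the construction with $N+t_0$ in place of $N$, which does not affect the estimates of Step 5. Then (17) gives (b) with $\kappa_s=(\kappa')^2/4$. ∎

### 4.3 Proof of Theorem 3

**Step 1.** Write $f(x)=\int\cos(\omega^Tx+\varphi(\omega))|\widehat F|(d\omega)$. The frequencies with $|\omega|>N$ carry mass at most $L/N$. Discard them, and round the other frequencies and phases to the nets. This gives a convex combination $\bar f$ of the $\phi_j$ with

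$$|f(x)-\bar f(x)|\le L(2+|x|/B)/N .$$

Also, $\ln\mathcal M$ is at most an absolute multiple of $d\ln(N(2+B))$.

**Step 2.** Along every trajectory, the exponential weights inequality gives

$$\sum_{t\le K}(\widetilde y_t-y_t)\big(\widetilde y_t-\bar f(Y_{t-1})\big)\le\frac{\ln\mathcal M}\gamma+\frac{\gamma L^2}2\sum_{t\le K}(\widetilde y_t-y_t)^2 .$$

For the zero start and for the stationary start, $E|Y_t|\le B$. Moreover, $e_t$ is centered and independent of the past, and $E(\widetilde y_t-y_t)^2\le4L^2+\sigma^2$. Taking expectations, we get in both cases

$$\frac1K\sum_{t\le K}E\big(\widetilde y_t-f(Y_{t-1})\big)^2\le L\sqrt{\frac{2(4L^2+\sigma^2)\ln\mathcal M}K}+\frac{6L^2}N\le\epsilon_N. \tag{18}$$

This proves (a). For a stationary process, the run on the last $j$ observations has the same risk as the term $t=j+1$ of (18). Convexity gives (b).

**Step 3.** Let $p_\sigma$ be the density of $e_1$. The $d$-step transition density of $(Y_t)$ at a point $x$ is at least $\prod_{l\le d}p_\sigma(|x_l|+L)$, whose integral is $\varpi^d$. By Doeblin's coupling argument, the law of $Y_{N-K+1}$ is within $(1-\varpi^d)^{\lfloor N/(2d)\rfloor}$ of the invariant law in total variation. The loss of Algorithm 3.1 depends only on the trajectory from $Y_{N-K+1}$ on, and is at most $4L^2$. So (c) follows from (b). ∎

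## References

[1] N. Alon and Y. Roichman, "Random Cayley graphs and expanders", *Random Structures Algorithms*, v. 5, pp. 271–284, 1994.

[2] A. Barron, "Universal approximation bounds for superpositions of a sigmoidal function", *IEEE Trans. Inf. Theory*, v. 39, pp. 930–945, 1993.

[3] A. Barron, "Approximation and estimation bounds for artificial neural networks", *Machine Learning*, v. 14, pp. 115–133, 1994.

[4] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states", arXiv:1704.02019.

[5] G. Fort, A. Juditsky and J. Liang, "Stochastic mirror descent under dependent observations", arXiv:2610.41251.

[6] P. Gács, "Reliable cellular automata with self-organization", *J. Stat. Phys.*, v. 103, pp. 45–267, 2001.

[7] Y. Han, S. Jana and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap", arXiv:2106.13947.

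[8] Y. Han, T. Jiang and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes", *COLT*, 2024.

[9] N. Joshi et al., "A theory of learning with autoregressive chain of thought", *COLT*, 2025.

[10] A. Juditsky and B. Delyon, "On minimax prediction for nonparametric autoregressive models", 2000.

[11] A. Juditsky and A. Nemirovski, "Functional aggregation for nonparametric regression", *Ann. Statist.*, v. 28, pp. 681–712, 2000.

[12] O. Kachaiev, S. Villa and L. Rosasco, "Learning ergodic dynamical systems from a finite trajectory", arXiv:2607.22399.

[13] J. Kivinen and M. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors", *Inform. and Comput.*, v. 132, pp. 1–63, 1997.

[14] D. Kurisu, R. Fukami and Y. Koike, "Adaptive deep learning for nonlinear time series models", arXiv:2207.02546.

[15] R. Magen, N. Joshi and G. Vardi, "The surprising expressivity of a single neuron with autoregressive chain-of-thought", arXiv:2610.17283.

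[16] M. Mahajan and V. Vinay, "Determinant: combinatorics, algorithms, and complexity", *Chicago J. Theoret. Comput. Sci.*, article 5, 1997.

[17] J. Norris, Y. Peres and A. Zhai, "Surprise probabilities in Markov chains", *Combin. Probab. Comput.*, v. 26, pp. 603–627, 2017.

[18] P. Panteleev and G. Kalachev, "Quantum LDPC codes with almost linear minimum distance", *IEEE Trans. Inf. Theory*, v. 68, pp. 213–229, 2022.

[19] V. Shoup, "Searching for primitive roots in finite fields", *Math. Comp.*, v. 58, pp. 369–380, 1992.

[20] M. Sipser and D. Spielman, "Expander codes", *IEEE Trans. Inf. Theory*, v. 42, pp. 1710–1722, 1996.

[21] M. Taylor, "Reliable information storage in memories designed from unreliable components", *Bell System Tech. J.*, v. 47, pp. 2299–2337, 1968.

[22] G. Zémor, "On expander codes", *IEEE Trans. Inf. Theory*, v. 47, pp. 835–837, 2001.
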